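# On the intercept of the sample selection model when the boundary is singular: an oscillating kernel approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking the selection index turns identification at infinity into regression at a boundary point. Existing kernel estimators need the selection bias to be differentiable at that point, but in standard designs it contains fractional powers and logarithms of the rank. This paper finds the optimal rate for the intercept when the bias is a mixture of unknown powers, possibly a continuum of them, plus a nonparametric remainder. The exponent of the rate is an explicit arccosine. It is attained by the rank-based kernel estimator with a new oscillating kernel, which is asymptotically normal with estimated slopes. Suppose the index and the disturbances are normal, and let $R^2$ be the share of latent selection variance explained by the index. Without using normality, the estimator comes arbitrarily close to the rate $n^{-(2/\pi)\arctan R}$, whereas the usual estimators converge at $n^{-R^2/(1+R^2)}$ up to subpolynomial factors.

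## 1 Introduction

The intercept of a sample selection model is needed to measure treatment effects and wage gaps. Without parametric assumptions on the disturbances, it is identified from individuals who are almost certain to be selected (Chamberlain, 1986; Heckman, 1990). Estimators that average over such individuals converge at a rate set by the tails of the selection index and the disturbances, and this rate can be very slow (Andrews and Schafgans, 1998; Khan and Tamer, 2010).

Pan (2023) transforms the index by its distribution function, so that infinity becomes an endpoint of the unit interval, and applies kernel and local linear regression there. Related estimators are due to Goh (2018) and Arulampalam, Corradi and Gutknecht (2023). These estimators attain ordinary nonparametric rates when the selection bias is smooth in the rank up to the endpoint.

Smooth densities do not deliver this smoothness. At distance $u$ from the endpoint, the bias in Pan's Student $t$ simulation design behaves like $u^{2/3}$. With a normal index and normal disturbances, it is a power of $u$ times a slowly varying factor, and the power is a ratio of variances. Local polynomials cancel only integer powers, so in these designs they generally leave the order of the bias unchanged. This raises the question studied here: can some other kernel cancel a bias whose powers are unknown, and what is the best rate that can then be achieved?

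Suppose the bias is a mixture of powers $u^a$ with $\gamma\le a\le\Gamma$, plus a remainder of order $u^\Gamma$. I show that the optimal rate is $n^{-\rho}$, where

$$
\rho=\rho(\gamma,\Gamma)=\frac1\pi\arccos\left(\frac{\sin\frac{\pi}{4\Gamma+2}}{\sin\frac{(2\gamma+1)\pi}{4\Gamma+2}}\right).\tag{1}
$$

As $\Gamma$ increases from $\gamma$ to infinity, $\rho$ increases strictly from the exponent $\gamma/(2\gamma+1)$ of the usual estimators to

$$
\rho_\infty(\gamma)=\frac1\pi\arccos\frac1{2\gamma+1}.
$$

The paper makes three contributions. First, it constructs an explicit kernel that attains (1) and gives an asymptotically normal estimator when the ranks and slopes are estimated. Second, it proves a matching lower bound for all estimators, with no logarithmic gap. Third, it shows that the standard normal, logistic and Student designs are covered for every $\Gamma$, with an arbitrarily small loss in the exponent. The gain is largest when the index is weak: as $\gamma\to0$, the usual exponent is asymptotic to $\gamma$, while $\rho_\infty(\gamma)$ is asymptotic to $2\sqrt\gamma/\pi$.

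Section 2 sets out the model and earlier work. Section 3 introduces the kernel and its asymptotic theory, and Section 4 gives the lower bound. Section 5 compares the rates and Section 6 concludes. Proofs are in the Appendix.

## 2 The model and existing estimators

### 2.1 The model

Consider

$$
D_i=1\{X_i'\beta_0>\varepsilon_i\},\qquad Y_i^*=\mu_0+Z_i'\theta_0+U_i,\qquad Y_i=Y_i^*D_i,\tag{2}
$$

where $(Y_i,D_i,X_i,Z_i)$ is observed, $EU_i=0$, and $(\varepsilon_i,U_i)$ is independent of $(X_i,Z_i)$. The parameter of interest is $\mu_0$. The index $W_i=X_i'\beta_0$ has a continuous distribution function $F_W$ with $F_W<1$ everywhere. Preliminary estimators $\hat\beta,\hat\theta$ are available, and $\hat W_i=X_i'\hat\beta$.

I measure ranks from the top:

$$
T_i=1-F_W(W_i),\qquad \hat T_i=\frac1n\sum_{j=1}^n1\{\hat W_j\ge\hat W_i\},\qquad V_i=1-F_W(\varepsilon_i).
$$

Then $T_i$ is uniform on $(0,1)$, $V_i>0$, and $D_i=1\{T_i<V_i\}$ almost surely. Define

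$$
q(u)=\Pr(V_i\le u),\qquad b(u)=E[U_i1\{V_i>u\}].
$$

These are the censoring probability and the mean of $D_iU_i$ given $T_i=u$. The selection bias $E[U_i\mid D_i=1,T_i=u]$ equals $b(u)/(1-q(u))$, which is $G(1-u)$ in Pan's notation.

### 2.2 Estimators at the boundary

Pan's local linear estimator converges at the rate $n^{-2/5}$ when $G$ is twice continuously differentiable up to $1$. Goh's rate $n^{-p/(2p+1)}$ likewise needs a finite $p$th derivative at the endpoint.

For comparison, suppose instead that $|G(1-u)|$ is increasing and regularly varying at zero with index $\gamma$. This is the case in the Example below when $E[U_i\mid\varepsilon_i]$ is linear and nonzero. The usual bias calculations then run as follows.

The estimators of Heckman and of Andrews and Schafgans use nonnegative weights. Such a weight function $k$, with $\int k=1$ and $\int k^2=1/h$, puts at least half its mass on $u\ge h/4$ by the Cauchy–Schwarz inequality. Its bias is therefore at least $h^{\gamma+o(1)}$.

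A local polynomial of degree $p$ with equivalent kernel $k_p$ has leading bias $G(1-h)\int_0^1k_p(v)v^\gamma dv$. Since $k_p$ has at most $p$ sign changes, Descartes' rule of signs shows that the integral vanishes only for $\gamma=1,\dots,p$.

Apart from these exceptional values, balancing the bias against the standard deviation $(nh)^{-1/2}$ gives the rate $n^{-\gamma/(2\gamma+1)+o(1)}$ in both cases.

### 2.3 Other related work

Cancelling known powers of the bandwidth is the generalized jackknife (Schucany and Sommers, 1977). Kernels defined by their Mellin transforms appear in multiplicative deconvolution (Belomestny and Goldenshluger, 2020).

The analysis below uses Carleman's formula and the two-constants principle of analytic continuation; see Trefethen (2020). The closest result of this kind is due to Brown and Grabovsky (2024). They obtain the exponent $(2/\pi)\arcsin(1/x_0)$ for deterministic extrapolation of a completely monotone function from $[0,1]$ to a point $x_0$. Here the target is the limit at infinity, the data thin out as the limit is approached, and there is a nonanalytic remainder.

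The lower bound follows the duality between linear estimators and two-point problems (Donoho and Liu, 1991). Polyanskiy and Wu (2019) combine that duality with complex analysis in other problems.

## 3 Kernel regression estimation

Fix $0<\gamma<\Gamma$. For $0\le\eta\le\gamma/2$, let

$$
\Omega_\eta=\{a\in\mathbb C:\ \gamma-\eta\le\operatorname{Re}a\le\Gamma,\ |\operatorname{Im}a|\le\eta\},
$$

so that $\Omega_0=[\gamma,\Gamma]$. For a function $f$ on $(0,1)$, consider representations, valid almost everywhere,

$$
f(u)=\int_{\Omega_\eta}u^a\,\nu(da)+r(u),\qquad |r|_\Gamma^2:=\int_0^1|r(u)|^2u^{-2\Gamma-1}du,\tag{3}
$$

where $\nu$ is a complex measure. Let $[f]_\eta$ be the infimum of $|\nu|(\Omega_\eta)+|r|_\Gamma$ over all of them.

Any bounded $r$ that is $O(u^{\Gamma'})$ for some $\Gamma'>\Gamma$ has $|r|_\Gamma<\infty$. The remainder need not be smooth, and for bounded $f$ the finiteness of $[f]_\eta$ restricts $f$ only near zero. The case $\eta>0$ serves to accommodate logarithmic factors.

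I keep the form of Pan's kernel estimator,

$$
\hat\mu=\frac{\sum_{i=1}^n(Y_i-Z_i'\hat\theta)D_iK(\hat T_i)}{\sum_{i=1}^nD_iK(\hat T_i)},\tag{4}
$$

and choose $K$ through its Mellin transform $\Psi(a)=\int_0^\infty K(u)u^a\,du$, normalized by $\Psi(0)=1$. The bias from the power $u^a$ is essentially $\Psi(a)$. By Plancherel's theorem, the bias from the remainder is controlled by $\Psi$ on the line $\operatorname{Re}a=\Gamma$, and the variance by $\Psi$ on the line $\operatorname{Re}a=-1/2$. Put

$$
\omega=\frac\pi{2\Gamma+1},\qquad \kappa=\sin\omega(\gamma+\tfrac12),\qquad z(a)=\frac{\sin\omega(a+\frac12)}{\kappa},\qquad \vartheta(a)=\arccos z(a).
$$

The real part of $\vartheta$ is zero on $[\gamma,\Gamma]$ and on the first line, and $\pi/2$ on the second. Moreover $\vartheta(0)=\pi\rho$.

For a bandwidth $h=h_n\in(0,1/2]$, set

$$
N=h^{-(2\Gamma+1)},\qquad \Lambda=\frac{\log N}{\pi},\qquad M=N^{1/2-\rho}.
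$$

The kernel is

$$
K(u)=\frac1{2\pi}\int_{-\infty}^{\infty}\Psi(-\tfrac12+it)\,u^{-1/2-it}dt,\qquad
\Psi(a)=\frac{\cosh\Lambda\vartheta(a)}{\cosh\Lambda\vartheta(0)}\,\psi(a),\tag{5}
$$

where $\psi(a)=(1+a/2)^{-3}$ is a convergence factor. The kernel is real and depends only on $(\gamma,\Gamma,h)$. Its shape, as well as its scale, changes with $h$.

### 3.1 Asymptotic property

**Assumption 1.** The observations are a random sample from model (2), with $0<\sigma_U^2=EU_i^2<\infty$ and $E\|Z_i\|^2<\infty$.

**Assumption 2.** $W_i$ has a density $f_W$. For some ball $\mathcal N$ around $\beta_0$, the hazard rate $H=f_W/(1-F_W)$ satisfies $E\sup_{\beta\in\mathcal N}\{H(X_i'\beta)\|X_i\|\}^{4\Gamma+2}<\infty$.

**Assumption 3.** $\hat\beta$ and $\hat\theta$ are $\sqrt n$-consistent, and $\hat\beta$ is a function of $\{(D_i,X_i)\}_{i=1}^n$.

**Assumption 4.** $[b]_0+[q]_0<\infty$.

**Assumption 4′.** $[b]_\eta+[q]_\eta<\infty$ for every $\eta\in(0,\gamma/2]$.

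**Assumption 5.** $nh^{2\Gamma+1}=O(1)$, and $M^2=O(n^{1-c})$ for some $c>0$.

Assumption 2 holds for every $\Gamma$ if $H$ has polynomial growth and $X_i$ has all moments, as with normal regressors. It also holds for the normal and $t(3)$ regressors of Pan's simulation, where $H(w)\le C/(1+|w|)$ and $\|X_i\|\le C(|X_{1i}|+|X_i'\beta|)$ near $\beta_0$. Assumption 3 covers the usual binary response estimators.

Assumption 4 implies Assumption 4′. Both replace differentiability of $G$, and unlike that condition they also restrict the censoring probability. Assumption 5 holds for $h=n^{-1/(2\Gamma+1)}$ and for slightly smaller powers of $n$.

**Example.** *In each case below, the stated assumption holds for every $\gamma\in(0,\gamma_*]$ and every $\Gamma>\gamma$.*

*(i) If $W_i$ and $\varepsilon_i$ are normal and $E[U_i\mid\varepsilon_i]$ is a polynomial, Assumption 4′ holds with $\gamma_*=\operatorname{Var}W_i/\operatorname{Var}\varepsilon_i$.*

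*(ii) If $W_i$ and $\varepsilon_i$ are logistic and $E[U_i\mid\varepsilon_i]$ is linear, Assumption 4′ holds with $\gamma_*=(\operatorname{Var}W_i/\operatorname{Var}\varepsilon_i)^{1/2}$.*

*(iii) Suppose $1-F_W(w)$ has an asymptotic expansion $w^{-\alpha}(c_0+c_1w^{-1}+\cdots)$ with $\alpha,c_0>0$. If $\varepsilon_i$ is Student $t$ with $d>2$ degrees of freedom, up to location and scale, and $E[U_i\mid\varepsilon_i]$ is linear, Assumption 4 holds with $\gamma_*=(d-1)/\alpha$.*

Pan's $t(3)$ design is case (iii) with $\alpha=d=3$.

**Theorem 1.** *Suppose Assumptions 1–3 and 5 hold.*

*(i) Let Assumption 4 hold. If $h=n^{-1/(2\Gamma+1)}$, then $\hat\mu-\mu_0=O_p(n^{-\rho})$. If $nh^{2\Gamma+1}\to0$, then*

$$
\frac{\sqrt n}{M}(\hat\mu-\mu_0)\to_d N(0,\chi\sigma_U^2),\qquad \chi=\frac{128}{81}.\tag{6}
$$

*(ii) Let Assumption 4′ hold. If $h=n^{-1/(2\Gamma+1)}$, then $\hat\mu-\mu_0=O_p(n^{-\rho+\delta})$ for every $\delta>0$. If $nh^{2\Gamma+1}=O(n^{-c'})$ for some $c'>0$, then (6) holds.*

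The limit law depends on the model only through $\sigma_U^2$. Any consistent estimator of $\sigma_U^2$ therefore gives confidence intervals, and the exponent of their length can be made arbitrarily close to $\rho$.

### 3.2 Choice of the bandwidth and of $\gamma$

The rate-optimal bandwidth does not depend on $\gamma$. For $\Gamma=2$ it is $n^{-1/5}$, as for the local linear estimator. The kernel requires a lower bound $\gamma$ for the exponents, which can be selected by the method of Lepski (1990).

Fix $\delta>0$ and a grid $0<\gamma_1<\dots<\gamma_J<\Gamma$. Let $\hat\mu_j$ be the estimator with $\gamma=\gamma_j$ and $h=n^{-1/(2\Gamma+1)}$, and put $\rho_j=\rho(\gamma_j,\Gamma)$. Let $\hat\jmath$ be the largest $j$ such that $|\hat\mu_j-\hat\mu_l|\le n^{-\rho_l+\delta}$ for all $l<j$.

**Corollary.** *Under Assumptions 1–3, if Assumption 4′ holds with $\gamma=\gamma_j$, then $\hat\mu_{\hat\jmath}-\mu_0=O_p(n^{-\rho_j+\delta})$. Consequently, given $\delta,\gamma_1>0$, one can choose $\Gamma$ and the grid so that*

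$$
\hat\mu_{\hat\jmath}-\mu_0=O_p\big(n^{-\rho_\infty(\gamma_*)+3\delta}\big)
$$

*in every design of the Example that satisfies Assumptions 1–3 and has $\gamma_*\ge\gamma_1$.*

The same estimator thus serves all three families, without knowledge of the family or of $\gamma_*$.

## 4 The optimal rate

Fix a design, meaning $\beta_0$, $\theta_0$ and the laws of $(X_i,Z_i)$ and of $\varepsilon_i$. It may be treated as known. For $L>0$, let $\mathcal P$ be the set of models (2) with this design such that $\sigma_U^2\le1$ and

$$
[b]_\eta\le L(1+[q]_\eta)\quad\text{for all }\eta\in[0,\gamma/2].
$$

A constraint is void when its right side is infinite.

**Theorem 2.** *Suppose $q$ is absolutely continuous near zero.*

*(i) If $[q]_0<\infty$ and $q'(u)\ge c_0u^{\gamma-1}$ near zero for some $c_0>0$, then there is $c>0$ such that, for all large $n$,*

$$
\inf_{\tilde\mu}\sup_{P\in\mathcal P}P\big(|\tilde\mu-\mu_0|\ge cn^{-\rho}\big)\ge\frac14,
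$$

*where the infimum is over all estimators. The estimator (4), with the true slopes and $h=n^{-1/(2\Gamma+1)}$, has error $O_p(n^{-\rho})$ uniformly over $\mathcal P$.*

*(ii) If $[q]_\eta<\infty$ for every $\eta\in(0,\gamma/2]$ and $q'(u)\ge u^{\gamma-1+o(1)}$ as $u\to0$, then for every $\delta>0$ the lower bound holds with $n^{-\rho-\delta}$ and the upper bound with $n^{-\rho+\delta}$.*

With $\gamma=\gamma_*$, part (i) applies to the logistic design and part (ii) to the normal design; this is checked in the proof of the Example. The bound is minimax over $\mathcal P$. Additional knowledge, such as the exponents themselves or joint normality of the disturbances, permits faster rates.

## 5 Comparison of rates

In the normal design, let $R^2=\operatorname{Var}W_i/(\operatorname{Var}W_i+\operatorname{Var}\varepsilon_i)$. Then $1/(2\gamma_*+1)=(1-R^2)/(1+R^2)$, so

$$
\frac{\gamma_*}{2\gamma_*+1}=\frac{R^2}{1+R^2},\qquad \rho_\infty(\gamma_*)=\frac2\pi\arctan R.
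$$

Table 1 evaluates the exponents. Its third row also describes Pan's $t(3)$ design. For small $\gamma$, most of the gain is already obtained with $\Gamma=2$.

**Table 1.** Exponents of the rate of convergence.

| $\gamma$ | $R^2$ in the normal design | $\gamma/(2\gamma+1)$ | $\rho(\gamma,2)$ | $\rho_\infty(\gamma)$ |
|---|---|---|---|---|
| 1/9 | 0.10 | 0.091 | 0.191 | 0.195 |
| 1/3 | 0.25 | 0.200 | 0.288 | 0.295 |
| 2/3 | 0.40 | 0.286 | 0.347 | 0.359 |
| 3/2 | 0.60 | 0.375 | 0.395 | 0.420 |

Not knowing the exponents has a cost. If the bias is known to be linear up to a quadratic remainder, local linear estimation has exponent $0.4$, while $\rho(1,2)\approx0.375$.

These comparisons are asymptotic, and I make no claim about finite samples. At a given bandwidth, the variance of (4) exceeds that of an ordinary kernel estimator by a factor of order $hM^2\to\infty$. The gain comes from cancelling the bias, and it can be lost if Assumption 4′ fails.

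## 6 Conclusion

The rank transformation makes the design uniform but usually leaves the selection bias singular at the boundary. A suitable kernel can still reduce that bias, even when its exponents are unknown and form a continuum. The resulting rate $n^{-\rho(\gamma,\Gamma)}$ is minimax. In standard designs with a nonzero linear selection effect, it improves by a power of $n$ on estimation at infinity and, except at integer exponents, on local polynomial estimation in the rank.

## 7 Appendix

Throughout, $C$ denotes constants that do not depend on $n$, and $\|\cdot\|_2$ is the norm of $L^2(0,1)$. Write $s_n=M/\sqrt n$. By Assumption 5, $s_n$ and $h$ tend to zero polynomially, and $N$ is at most a power of $n$. Since $\kappa<1$, we have $\rho<\Gamma/(2\Gamma+1)$, so $M^2\ge1/h$ and $nh\to\infty$.

### 7.1 Proofs of the Example and Corollary

**Proof of the Example.** Apply the same affine map to $W_i$ and $\varepsilon_i$ so that $\varepsilon_i$ has the standard law of its family. Write $u=e^{-x}$, and let $w$ solve $1-F_W(w)=u$. Then $q(u)=\Pr(\varepsilon_i\ge w)$ and $b(u)=-E[U_i1\{\varepsilon_i\ge w\}]$.

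(i) Let $W_i\sim N(m,\tau^2)$, so that $\gamma_*=\tau^2$. The classical expansion of Mills' ratio states that

$$
1-\Phi(\xi)=\phi(\xi)\xi^{-1}\{1+O(|\xi|^{-2})\}\quad\text{as }|\xi|\to\infty,\ |\arg\xi|\le\pi/3.
$$

Hence $1-\Phi(\sqrt{2v})=e^{-v-\ell(v)}$, where $\ell(v)=\frac12\log(4\pi v)+O(1/|v|)$ is holomorphic for large $|v|$ with $|\arg v|<2\pi/3$.

For complex $x$ with large real part, Rouché's theorem gives a unique root $v(x)$ of $v+\ell(v)=x$ in the disc $|v-x|\le|x|^{1/2}$. The root is simple, hence holomorphic in $x$. It is real for real $x$, and $v(x)=x+O(\log|x|)$. Thus $w=m+\tau\sqrt{2v(x)}$ extends holomorphically to a right half-plane, where $|\arg w|\le\pi/3$ and $w^2/2=\tau^2x+O(|x|^{1/2})$.

Both $q$ and $b$ have the form $p(w)\phi(w)+c\{1-\Phi(w)\}$ with $p$ a polynomial. They are therefore bounded by $C\exp(-\tau^2\operatorname{Re}x+C|x|^{1/2})$, and Lemma A.5 applies. Also $q'(u)=\phi(w)/f_W(w)=u^{\tau^2-1+o(1)}$.

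(ii) Let $W_i$ have location $m$ and scale $\tau=\gamma_*$. Then

$$
w=m+\tau x+\tau\log(1-e^{-x}),\qquad q=\frac1{1+e^w},\qquad b=-c\{wq+\log(1+e^{-w})\}.
$$

In a right half-plane, $q$ and $b$ are holomorphic and $O(|x|e^{-\tau\operatorname{Re}x})$, so Lemma A.5 applies. Moreover $q=y/(1+y)$ with $y=e^{-m}u^\tau(1-u)^{-\tau}$. Near zero this is a convergent series in the powers $u^{j\tau+l}$ with $j\ge1$ and $l\ge0$. Hence $[q]_0<\infty$ and $q'(u)\sim\tau e^{-m}u^{\tau-1}$.

(iii) The quantity $u^{1/\alpha}$ has an asymptotic power series in $1/w$ with nonzero linear term. By reversion, $1/w$ has one in $u^{1/\alpha}$. The functions $q$ and $b$ have convergent expansions in $w^{1-d-j}$, $j\ge0$. They therefore have asymptotic expansions in $u^{(d-1+j)/\alpha}$. Put the finitely many terms with exponent at most $\Gamma$ into $\nu$. The rest is $O(u^{\Gamma'})$ for some $\Gamma'>\Gamma$. ∎

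**Proof of the Corollary.** Assumption 4′ for $\gamma_j$ implies it for each $\gamma_l$ with $l\le j$. By Theorem 1, $\hat\mu_l-\mu_0=o_p(n^{-\rho_l+\delta})$ for these $l$. Since $\rho_l\le\rho_j$, it follows that $\hat\jmath\ge j$ with probability tending to one. On that event $|\hat\mu_{\hat\jmath}-\hat\mu_j|\le n^{-\rho_j+\delta}$, which proves the first claim.

The function $\rho_\infty$ is continuous, increasing and bounded. Choose the grid so that it varies by at most $\delta$ on each $[\gamma_j,\gamma_{j+1}]$ and on $[\gamma_J,\infty)$. Then choose $\Gamma$ so that $\rho_j\ge\rho_\infty(\gamma_j)-\delta$ for all $j$. Apply the first claim to the largest $\gamma_j\le\gamma_*$. ∎

### 7.2 Proof of Theorem 1

Write $K_i=K(T_i)$, $\hat K_i=K(\hat T_i)$ and $B_n=\int_0^1Kb$. Then

$$
\hat\mu-\mu_0=\frac{n^{-1}\sum_i\hat K_iD_iU_i-\big(n^{-1}\sum_i\hat K_iD_iZ_i\big)'(\hat\theta-\theta_0)}{n^{-1}\sum_i\hat K_iD_i}.\tag{7}
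$$

Let $\mathcal F$ be generated by $\{(D_i,X_i)\}_{i=1}^n$. By Lemma A.3, the event $\mathcal A_n=\{|\hat K_i-K_i|\le d_n(T_i)\text{ for all }i\}$ has probability tending to one. It belongs to $\mathcal F$.

**First step: the infeasible numerator.** The variables $K_iD_iU_i$ are i.i.d. with mean $B_n$, which tends to zero by Lemma A.2(iii). Since $V_i>0$, Lemma A.2(ii) gives

$$
E[K_i^2D_iU_i^2]=\int_0^1K^2(u)E[U_i^21\{V_i>u\}]\,du=(\chi\sigma_U^2+o(1))M^2.
$$

We have $|K|\le CM^2$, and $U_i$ is independent of $T_i$. Hence for each $\lambda>0$,

$$
M^{-2}E\big[K_i^2U_i^21\{|K_iU_i|>\lambda\sqrt nM\}\big]\le CE\big[U_i^21\{|U_i|>\lambda/(Cs_n)\}\big]\to0.
$$

Lindeberg's theorem yields

$$
s_n^{-1}\Big(n^{-1}\sum_iK_iD_iU_i-B_n\Big)\to_dN(0,\chi\sigma_U^2).\tag{8}
$$

**Second step: the estimated ranks.** Let $m_i=E[D_iU_i\mid\mathcal F]=D_ib(T_i)/(1-q(T_i))$, with $0/0=0$. Then

$$
E[|m_i|\mid T_i]=|b(T_i)|,\qquad E[(D_iU_i-m_i)^2\mid T_i]\le\sigma_U^2.
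$$

Given $\mathcal F$, the weights $\hat K_i$ are fixed and the variables $D_iU_i-m_i$ are independent and centered. By Lemma A.3,

$$
E\Big[1_{\mathcal A_n}\Big|n^{-1}\sum_i(\hat K_i-K_i)(D_iU_i-m_i)\Big|^2\Big]\le\frac{\sigma_U^2}{n}\int_0^1d_n^2=o(s_n^2),
$$

$$
E\Big[1_{\mathcal A_n}\Big|n^{-1}\sum_i(\hat K_i-K_i)m_i\Big|\Big]\le\int_0^1d_n|b|=o(s_n).
$$

Thus (8) also holds with $\hat K_i$ in place of $K_i$.

**Third step: the estimated outcome slope.** Fix $u_1\in(0,1)$. The Cauchy–Schwarz inequality and Lemmas A.2(ii) and A.3 give

$$
E\big[(|K_i|+d_n(T_i))\|Z_i\|\big]\le CM\big(E[\|Z_i\|^21\{T_i\le u_1\}]\big)^{1/2}+o(M).
$$

Letting $u_1\to0$ shows that the left side is $o(M)$. The second term in the numerator of (7) is therefore $o_p(s_n)$.

**Fourth step: the denominator.** The average $n^{-1}\sum_iK_iD_i$ has variance $O(s_n^2)$. Its mean $\int_0^1K(1-q)$ tends to one by Lemma A.2(iii). On $\mathcal A_n$, replacing $K_i$ by $\hat K_i$ changes it by at most $n^{-1}\sum_id_n(T_i)=o_p(1)$.

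Combining the four steps,

$$
\hat\mu-\mu_0=(1+o_p(1))(B_n+s_n\xi_n),\qquad \xi_n\to_dN(0,\chi\sigma_U^2).
$$

By Lemma A.2(iii), $B_n=O(N^{-\rho})$ under Assumption 4, and $B_n=O(N^{-\rho+\delta})$ for every $\delta>0$ under Assumption 4′. Finally, $N^{-\rho}=s_n(nh^{2\Gamma+1})^{1/2}$, and $s_n=n^{-\rho}$ when $N=n$. All the claims follow. ∎

### 7.3 Proof of Theorem 2

For the upper bounds, repeat the preceding proof with Chebyshev's inequality in place of (8). Assumptions 2 and 3 are not needed when the slopes are known. The bounds involve $U_i$ only through upper bounds on $\sigma_U$ and $[b]_\eta$, so they are uniform over $\mathcal P$.

It remains to prove the lower bounds, starting with part (i).

**First step: a perturbation that is small in $L^2$ but large at the boundary.** Lemma A.4 provides a constant $\ell_n=c_1n^{-\rho}$ and a real function $f_0$ with $[f_0]_0\le1$ and $\|\ell_n-f_0\|_2\le2n^{-1/2}$.

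Let $Ag(u)=\int_0^1g(uv)\,dv$. This operator preserves constants and maps $u^a$ to $u^a/(1+a)$. Its norm on $L^2(0,1)$ is at most $2$, by Hardy's inequality. Minkowski's inequality gives $|Ar|_\Gamma\le|r|_\Gamma$, and the Cauchy–Schwarz inequality gives $|Ar(u)|\le|r|_\Gamma u^\Gamma$.

Put $f=A^2f_0$. Since $uf'(u)=Af_0(u)-f(u)$, we obtain

$$
[f]_0\le1,\qquad |f(u)|\le u^\gamma,\qquad |f'(u)|\le2u^{\gamma-1},\qquad \|\ell_n-f\|_2\le8n^{-1/2}.
$$

Choose $u_0<1$ such that $q(u_0)\le1/2$ and the conditions on $q$ hold on $[0,u_0]$. Let $\zeta$ be a Lipschitz function with values in $[0,1]$, equal to one on $[0,u_0/2]$ and to zero on $[u_0,1]$. Define $\Delta=\lambda\zeta(\ell_n-f)$, so that $\Delta(0)=\lambda\ell_n$ and

$$
\Delta-\Delta(0)=-\lambda f-\lambda(1-\zeta)(\ell_n-f).
$$

The last term is bounded by $C\lambda$ and vanishes on $[0,u_0/2]$. Hence, for a sufficiently small constant $\lambda>0$,

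$$
|\Delta'|\le q'\ \text{a.e. on }(0,u_0),\qquad [\Delta-\Delta(0)]_0\le L,\qquad \|\Delta\|_2^2\le\frac1{8n}.\tag{9}
$$

**Second step: two selection models.** Let $Y_i^*-Z_i'\theta_0=S_i|\xi_i|$, where $S_i\in\{-1,1\}$. Here $\xi_i$ is standard normal and independent of $(S_i,\varepsilon_i)$, and all three variables are independent of the regressors.

Under $P_0$, let $E[S_i\mid\varepsilon_i]=0$. Then $\mu_0=0$ and $b=0$. Under $P_1$, let

$$
E[S_i\mid\varepsilon_i]=-1\{V_i<u_0\}\,\Delta'(V_i)/q'(V_i),
$$

which lies in $[-1,1]$ by (9). Then $E[S_i1\{V_i>u\}]=\Delta(u)$, so under $P_1$,

$$
\mu_0=\sqrt{2/\pi}\,\lambda\ell_n,\qquad b=\sqrt{2/\pi}\,\{\Delta-\Delta(0)+\Delta(0)q\}.
$$

Both models have $\sigma_U^2\le1$. By (9), both belong to $\mathcal P$ for large $n$.

**Third step: the models cannot be told apart.** Each observation is a function of $(X_i,Z_i,|\xi_i|,D_iS_i)$. The first three components have the same law under both models. Given them, with $T_i=u$, the variable $D_iS_i$ equals zero with probability $q(u)$. It equals $\pm1$ with probabilities $(1-q(u))/2$ under $P_0$ and $(1-q(u)\pm\Delta(u))/2$ under $P_1$.

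The chi-square divergence per observation is thus at most

$$
\int_0^{u_0}\frac{\Delta^2}{1-q}\le\frac1{4n}.
$$

The Kullback–Leibler divergence between the samples is at most $1/4$, so by Pinsker's inequality their total variation distance is below $1/2$. Under one of the two models, any estimator therefore misses the intercept by at least half the difference of the two intercepts with probability at least $1/4$. This proves (i).

For (ii), carry out the construction with some $\gamma'\in(\gamma,\Gamma)$ in place of $\gamma$. The condition $q'(u)\ge u^{\gamma'-1}$ holds near zero. Since $[\gamma',\Gamma]\subset\Omega_\eta$, both models again belong to $\mathcal P$. Finally, $\rho(\gamma',\Gamma)\to\rho(\gamma,\Gamma)$ as $\gamma'\downarrow\gamma$. ∎

### 7.4 Several lemmas

The principal branch of $\arccos$ is holomorphic off $(-\infty,-1]\cup[1,\infty)$. Its real part extends continuously to $\mathbb C$, with values in $[0,\pi]$. On the two sides of $[1,\infty)$, its boundary values are purely imaginary and differ only in sign.

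**Lemma A.1.** *$\Psi$ is holomorphic on a neighborhood of the strip $-1\le\operatorname{Re}a\le2\Gamma+\frac12$. On the strip,*

$$
|\Psi(a)|\le2N^{\operatorname{Re}\vartheta(a)/\pi-\rho}|\psi(a)|.\tag{10}
$$

*Moreover:*

*(i) $\operatorname{Re}\vartheta=0$ on $[\gamma,\Gamma]$ and on the line $\operatorname{Re}a=\Gamma$;*

*(ii) $\operatorname{Re}\vartheta=\pi/2$ on the lines $\operatorname{Re}a=-\frac12$ and $\operatorname{Re}a=2\Gamma+\frac12$;*

*(iii) $\operatorname{Re}\vartheta\le\pi(1-\rho)$ on the line $\operatorname{Re}a=-1$.*

**Proof.** Because $\cosh$ is even, $\cosh(\Lambda\arccos z)$ is holomorphic off $(-\infty,-1]$. Write $\omega(a+\frac12)=y+it$, so that $-\omega/2\le y\le\pi$ and

$$
\kappa z(a)=\sin y\cosh t+i\cos y\sinh t.
$$

This is real only if $t=0$ or $y=\pi/2$, and then $z(a)\ge-\cos\pi\rho>-1$. Hence $\Psi$ is holomorphic. The bound (10) follows from $|\cosh\Lambda\vartheta|\le e^{\Lambda\operatorname{Re}\vartheta}$ and $\cosh\Lambda\pi\rho\ge N^\rho/2$.

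On the sets in (i), $z\ge1$. On the lines in (ii), $z$ is purely imaginary.

For (iii), take $y=-\omega/2$. Since $\cos^2(\omega/2)/\kappa^2=\kappa^{-2}-\cos^2\pi\rho\ge\sin^2\pi\rho$,

$$
\operatorname{Re}z=-\cos\pi\rho\,\cosh t,\qquad |\operatorname{Im}z|\ge\sin\pi\rho\,|\sinh t|.
$$

Write $\vartheta=\vartheta_1+i\vartheta_2$, so that $z=\cos\vartheta_1\cosh\vartheta_2-i\sin\vartheta_1\sinh\vartheta_2$. If $\vartheta_1>\pi(1-\rho)$, comparing real parts gives $|\vartheta_2|<|t|$. Then $|\operatorname{Im}z|<\sin\pi\rho\,|\sinh t|$, a contradiction. ∎

**Lemma A.2.** *$K$ is real and continuously differentiable, and the following hold as $h\to0$.*

*(i) For all $u>0$,*

$$
|K(u)|+u|K'(u)|\le C\min\{M^2,\ Mu^{-1/2},\ Mu^{-1/2}(h/u)^{\Gamma+1/2}\}.
$$

*(ii) For each fixed $u_1\in(0,1]$, $\int_0^{u_1}K^2=(\chi+o(1))M^2$.*

*(iii) $|\int_0^1K-1|\le CN^{-\rho}$ and $|\int_0^1Kf|\le C[f]_0N^{-\rho}$. For every $\delta>0$ there is $\eta>0$ such that $|\int_0^1Kf|\le C[f]_\eta N^{-\rho+\delta}$. The constants do not depend on $f$.*

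**Proof.** $K$ is real because $\Psi(\bar a)=\overline{\Psi(a)}$. By (10) and the cubic decay of $\psi$, the contour in (5) can be shifted:

$$
K(u)=\frac1{2\pi}\int\Psi(\sigma+it)u^{-\sigma-1-it}dt,\qquad -1\le\sigma\le2\Gamma+\tfrac12.\tag{11}
$$

This formula can be differentiated once under the integral.

(i) Use (11) with $\sigma=-1$, $-\frac12$ and $\Gamma$, together with Lemma A.1 and the identity $N^{-\rho}=Mh^{\Gamma+1/2}$.

The choice $\sigma=2\Gamma+\frac12$ also gives $|K(u)|\le CMu^{-2\Gamma-3/2}$. In the interior of the strip, Fourier inversion and Plancherel's theorem in the variable $\log u$ now give

$$
\int_0^\infty Ku^a\,du=\Psi(a),\qquad \int_0^\infty K^2u^{2\sigma+1}du=\frac1{2\pi}\int|\Psi(\sigma+it)|^2dt.\tag{12}
$$

(ii) On $\operatorname{Re}a=-\frac12$, the modulus $|\cosh\Lambda\vartheta|$ lies between $\sinh(\pi\Lambda/2)$ and $\cosh(\pi\Lambda/2)$. Hence $|\Psi|=(1+o(1))M|\psi|$ uniformly on that line. By (12),

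$$
M^{-2}\int_0^\infty K^2\to\frac1{2\pi}\int\Big|\frac34+\frac{it}2\Big|^{-6}dt=\frac{128}{81}.
$$

By (i), the integral over $(u_1,\infty)$ is $o(M^2)$.

(iii) The first claim follows from $\Psi(0)=1$ and $\int_1^\infty|K|\le CN^{-\rho}$. For the remainder in (3), equation (12) with $\sigma=\Gamma$ gives $|\int_0^1Kr|\le CN^{-\rho}|r|_\Gamma$. It remains to bound

$$
\int_0^1Ku^a\,du=\Psi(a)-\int_1^\infty Ku^a\,du
$$

uniformly over $a\in\Omega_\eta$.

First let $a\in[\gamma,\Gamma)$ and $d=\Gamma-a$. Then $|\Psi(a)|\le2N^{-\rho}$, and (11) gives

$$
\int_1^\infty Ku^a\,du=\frac1{2\pi}\int\frac{\Psi(\Gamma+it)}{d+it}\,dt.
$$

The left side is real. On this line $\Psi/\psi$ is real and bounded by $2N^{-\rho}$, and $|\psi|\le1$. Taking real parts bounds the expression by

$$
CN^{-\rho}\int\left\{\frac d{d^2+t^2}+\frac{|\operatorname{Im}\psi(\Gamma+it)|}{|t|}\right\}dt\le CN^{-\rho},
$$

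uniformly in $d$. The case $a=\Gamma$ follows by continuity.

For general $a\in\Omega_\eta$, split the integral at $1/h$:

$$
\Big|\int_1^\infty Ku^a\,du\Big|\le CN^{-\rho}\int_1^{1/h}\frac{du}u+CM\int_{1/h}^\infty u^{-\Gamma-3/2}du\le CN^{-\rho}\log N.
$$

By continuity, $\operatorname{Re}\vartheta\le\pi\delta$ on $\Omega_\eta$ when $\eta$ is small. Then (10) gives $|\Psi|\le2N^{-\rho+\delta}$ there. ∎

**Lemma A.3.** *Let Assumptions 1–3 and 5 hold. Put $u_n=(\log n)^2/n$ and*

$$
d_n(u)=CM^21\{u<u_n\}+Cs_n\sqrt{\log n}\;u^{-1}\min\{1,(h/u)^\Gamma\}1\{u\ge u_n\}.
$$

*If $C$ is large enough, then with probability tending to one, $|\hat K_i-K_i|\le d_n(T_i)$ for all $i$. Moreover,*

$$
\int_0^1d_n=o(1),\qquad \int_0^1d_n^2=o(M^2),\qquad \int_0^1d_n|b|\le(\sigma_U+[b]_{\gamma/2})\,o(s_n).
$$

**Proof.** When $\hat\beta\in\mathcal N$,

$$
\left|\log\frac{1-F_W(\hat W_i)}{T_i}\right|\le\|\hat\beta-\beta_0\|\,\|X_i\|\sup_{\beta\in\mathcal N}H(X_i'\beta).
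$$

By Assumptions 2 and 3, the maximum of the right side over $i$ is $o_p(n^{-1/2+1/(4\Gamma+2)})$. By Assumption 5, it is at most $e_n=(nh)^{-1/2}$ with probability tending to one.

On that event, $\hat W_j\ge\hat W_i$ implies $T_j\le e^{2e_n}T_i$, and it is implied by $T_j<e^{-2e_n}T_i$. Writing $\mathbb F_n$ for the empirical distribution function of the $T_j$, we get

$$
\mathbb F_n(e^{-2e_n}T_i-)\le\hat T_i\le\mathbb F_n(e^{2e_n}T_i).
$$

Apply Bernstein's inequality at the points $j/n$, followed by a union bound and monotonicity. With probability tending to one,

$$
|\mathbb F_n(u)-u|\le C\Big(\sqrt{\frac{u\log n}n}+\frac{\log n}n\Big)\quad\text{for all }u\in[0,1].
$$

Consequently, for large $n$ and every $i$ with $T_i\ge u_n$,

$$
\Big|\frac{\hat T_i}{T_i}-1\Big|\le C\Big(e_n+\sqrt{\frac{\log n}{nT_i}}\Big)\le\frac12.
$$

Now use the mean value theorem, Lemma A.2(i), and $e_n=(nT_i)^{-1/2}(T_i/h)^{1/2}$. This gives the stated bound when $T_i\ge u_n$. When $T_i<u_n$, use $|K|\le CM^2$.

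Direct integration gives

$$
\int_0^1d_n\le C\{s_n^2(\log n)^2+s_n(\log n)^{3/2}\},\qquad \int_0^1d_n^2\le CM^2\Big\{s_n^2(\log n)^2+\frac1{\log n}\Big\}.
$$

Finally, $|b|\le\sigma_U$ and $\min\{1,(h/u)^\Gamma\}\le(h/u)^{\gamma/4}$. By (3) and the Cauchy–Schwarz inequality, $\int_0^1|b|u^{-1-\gamma/4}du\le C[b]_{\gamma/2}$. Therefore

$$
\int_0^1d_n|b|\le C\sigma_Us_n^2(\log n)^2+C[b]_{\gamma/2}\,s_nh^{\gamma/4}\sqrt{\log n}.
$$

The three claims follow because $s_n$ and $h$ are polynomially small. ∎

**Lemma A.4.** *There is $c_1>0$ such that, for every $n\ge2$, some real function $f_0$ satisfies $[f_0]_0\le1$ and $\|c_1n^{-\rho}-f_0\|_2\le2n^{-1/2}$.*

**Proof.** For real $k\in L^2(0,1)$, put $\tilde k(a)=\int_0^1k(u)u^a\,du$ and

$$
B(k)=\max\Big\{\sup_{\gamma\le a\le\Gamma}|\tilde k(a)|,\ \Big(\int_0^1k^2u^{2\Gamma+1}du\Big)^{1/2}\Big\}.
$$

Suppose first that $k$ is smooth with compact support in $(0,1)$. Then $\tilde k$ is entire and decays rapidly in vertical strips.

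Let $\mathcal D$ be the strip $-\frac12<\operatorname{Re}a<\Gamma$ with the slit $[\gamma,\Gamma)$ removed. The function $\vartheta$ is holomorphic in $\mathcal D$ and has continuous boundary values, counting the two sides of the slit separately. The residue theorem gives Carleman's formula

$$
n^{-\rho}\,\tilde k(0)=\frac1{2\pi i}\int_{\partial\mathcal D}\tilde k(a)\,n^{-\vartheta(a)/\pi}\,\frac{da}a.
$$

By Lemma A.1, $|n^{-\vartheta/\pi}|$ equals $n^{-1/2}$ on the left line and one on the rest of the boundary. The function $1/a$ is bounded on the slit and square integrable on both lines. The Cauchy–Schwarz inequality and Plancherel's theorem therefore give

$$
c_1n^{-\rho}\Big|\int_0^1k\Big|\le n^{-1/2}\|k\|_2+B(k),\tag{13}
$$

with $c_1$ depending only on $(\gamma,\Gamma)$. Both sides are continuous on $L^2(0,1)$, so (13) holds for every real $k$ in that space.

Consider the convex set of real functions

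$$
\mathcal C=\{f+g:\ [f]_0\le1,\ \|g\|_2\le n^{-1/2}\}\subset L^2(0,1).
$$

Its support function at $k$ is at least the right side of (13). By the separation theorem, the constant function $c_1n^{-\rho}$ lies in the closure of $\mathcal C$. It is thus within distance $n^{-1/2}$ of an element of $\mathcal C$, which proves the claim. ∎

**Lemma A.5.** *Let $f$ be bounded on $(0,1)$ and put $F(x)=f(e^{-x})$. Suppose that for every $\alpha\in(0,\pi/2)$ and $\gamma'<\gamma$ there is $x_0>0$ such that $F$ extends holomorphically to a neighborhood of the closed sector $\{x_0+y:|\arg y|\le\alpha\}$, with $|F(x)|\le Ce^{-\gamma'\operatorname{Re}x}$ on the sector. Then $[f]_\eta<\infty$ for every $\Gamma>\gamma$ and $\eta\in(0,\gamma/2]$.*

**Proof.** Take $\gamma'=\gamma-\eta/2$, and choose $\alpha$ with $\Gamma\cot\alpha\le\eta/2$. For $\operatorname{Re}a<\gamma'$, define

$$
\mathcal L(a)=\int_0^\infty F(x_0+y)e^{ay}dy.
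$$

Rotating the ray of integration to $\arg y=\pm\alpha$ continues $\mathcal L$ holomorphically to the complement of the wedge $|\operatorname{Im}a|\le(\operatorname{Re}a-\gamma')\cot\alpha$. The rotated integrals also show that $|\mathcal L(a)|\le C/|\operatorname{Im}a|$ when $0\le\operatorname{Re}a\le\Gamma$ and $|\operatorname{Im}a|\ge\eta$.

For $y>0$, Fourier inversion gives

$$
F(x_0+y)=\lim_{t\to\infty}\frac1{2\pi i}\int_{-it}^{it}\mathcal L(a)e^{-ay}da.
$$

Move the contour to the one formed by the lower, left and upper sides of $\Omega_\eta$ and the two rays $\{\operatorname{Re}a=\Gamma,\ |\operatorname{Im}a|\ge\eta\}$. The wedge is not crossed, and the connecting segments at height $\pm t$ contribute $O(1/t)$.

With $u=e^{-x_0-y}$ we have $e^{-ay}=e^{ax_0}u^a$. The three sides of the rectangle thus contribute $\int_{\Omega_\eta}u^a\nu(da)$ for a finite complex measure $\nu$. By Plancherel's theorem, the rays contribute $e^{-\Gamma y}\tilde r(y)$ with $\tilde r\in L^2(0,\infty)$.

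Hence $r=f-\int u^a\nu(da)$ satisfies $\int_0^{e^{-x_0}}|r|^2u^{-2\Gamma-1}du<\infty$. Since $r$ is bounded on $[e^{-x_0},1)$, it follows that $|r|_\Gamma<\infty$. ∎
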